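# A cubic convergence rate for sparse coding with unitary matrix factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained networks such as LISTA often solve the Lasso in fewer steps than the algorithms they are built from. Moreau and Bruna related this to approximate diagonalizations of the Gram matrix of the dictionary. They proved that the associated splitting scheme satisfies a bound of order $1/k$, with constants that may improve on those of ISTA. This order is worse than the $1/k^2$ of FISTA.

We show that the same scheme, under the same positivity condition on the residuals, can go past the FISTA bound. Consider any dictionary of $m$ atoms that is overcomplete by a constant factor. There are a starting point and $k$ times a polylogarithmic number of factorizations, all fixed before the input is seen, whose error is at most $\|z^*\|_1^2/k^3+\delta$ for $k\le m^{1/3}$. The bound holds with probability $1-\delta$ under any prescribed input distribution, and needs no incoherence or conditioning assumption. Without rotations, the order $1/k$ cannot be improved. We also prove that the scheme reproduces every numerically stable LISTA network, at a polylogarithmic cost in depth. These are existence results, in exact arithmetic.

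## 1 Introduction

Many methods in statistics and signal processing describe a signal by a few atoms of a dictionary. The standard way to select the atoms is the Lasso (Tibshirani, 1996). For an input $x\in\mathbb R^n$ and a dictionary $D\in\mathbb R^{n\times m}$, it computes

$$z^*\in\arg\min_z F(z),\qquad F(z)=\tfrac12\|x-Dz\|_2^2+\lambda\|z\|_1. \tag{1}$$

Write $B=D^\top D$. After $k$ steps from the origin, ISTA has error $O(\|B\|\|z^*\|_2^2/k)$, and momentum improves the order to $1/k^2$ (Beck and Teboulle, 2009). Later work optimized the constant (Jang et al., 2023) and reached the order $k^{-1.27}$ with long steps and no momentum (Bok and Altschuler, 2024). A low-rank metric can reduce the dependence on $\|B\|$, but its proximal step needs an inner solver (Mai and Johansson, 2019).

When many inputs share one dictionary, the iteration itself can be trained. This is the LISTA network of Gregor and LeCun (2010). Moreau and Bruna (2017) studied a structured version, FacNet, in which each layer uses a factorization $B=A^\top SA-R$ with $A$ unitary and $S$ diagonal. Their main theorem gives a bound of order $1/k$ when all residuals $R$ are positive definite. Linear rates were later proved for recovering sparse vectors with incoherent dictionaries (Chen et al., 2018; Liu et al., 2019). For the objective (1), Ablin et al. (2019) showed that if a network with coupled weights solves the problem and its weights converge, its deep layers become ISTA steps.

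We ask whether factorizations can improve the order of convergence for an arbitrary overcomplete dictionary. Rates beyond $1/k^2$ are available in oracle models. Carmon et al. (2020) minimize a softmax of linear functions with $\tilde O(\varepsilon^{-2/3})$ linear system solves, and Karmarkar et al. (2026) solve $\ell_2$–$\ell_1$ games with as many matrix-vector products. For a squared residual, this corresponds to the order $1/k^3$. See also Loginov et al. (2026) on oracle complexity in mismatched geometries. These methods choose their operations according to the input, and the work between oracle calls is not counted. A splitting scheme has fixed weights and one vector of memory, and every layer counts.

We prove that the scheme of Moreau and Bruna nevertheless attains the order $1/k^3$, up to logarithmic factors. To our knowledge, no published bound for ISTA-type networks on arbitrary overcomplete dictionaries passes $1/k^2$. The proof has two parts. First, layers with positive residuals can carry out general computations inside $\ker D$. Second, one fixed low-rank factorization of $B$ preconditions all the linear systems needed for the cubic rate, so that the computation fits in this space.

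Several tools are borrowed. The mechanism behind the exponent 3 is the ball acceleration of Carmon et al. (2020), which builds on Monteiro and Svaiter (2013). The smoothing is that of Nesterov (2005), and sketched Hessians are standard (Pilanci and Wainwright, 2017). Packing digits into the coordinates of a narrow network follows Park et al. (2021) and Vardi et al. (2022).

Section 2 states the convergence bounds. Section 3 describes the construction, and Section 4 draws consequences for network architectures. The two longer proofs are in the appendices.

## 2 Accelerating Sparse Coding with Varying Factorizations

### 2.1 The splitting scheme

We assume that $D$ has rank $n<m$, which loses nothing since $x$ can be projected on the range of $D$. We rescale so that the largest atom has norm $1$ and $\|x\|_2\le1$. Let $h_\theta$ denote soft thresholding, applied coordinatewise with thresholds $\theta$. Given orthogonal matrices $A_i$ and positive diagonal matrices $S_i$, the unitary proximal splitting scheme is

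$$z_{i+1}=A_i^\top h_{\lambda S_i^{-1}}\Big(A_iz_i-S_i^{-1}A_iD^\top(Dz_i-x)\Big). \tag{2}$$

We call $(A_i,S_i)$ *admissible* if $R_i=A_i^\top S_iA_i-B\succ0$. For admissible pairs, the theorem of Moreau and Bruna (2017, Section 2.2) has the form

$$F(z_K)-F(z^*)\le\frac{(z^*-z_0)^\top R_0(z^*-z_0)+\mathcal E_K}{2K}. \tag{3}$$

The term $\mathcal E_K$ depends on the iterates, on the residuals, and on the commutation errors $\lambda(\|A_iz\|_1-\|z\|_1)$.

### 2.2 Non-asymptotic bounds

Throughout, $C$ denotes an absolute constant, and $z_I$ is the restriction of $z$ to a set $I$ of coordinates.

**Theorem 1.** *Let $m\ge n+11$, $\lambda>0$ and $0<\delta<1/2$. Let $k\ge1$ be an integer, set $\kappa=\min(k,m^{1/3})$, and let $P$ be any distribution on the unit ball of $\mathbb R^n$. There are $z_0\in\ker D$ and admissible pairs $(A_i,S_i)_{i<K}$, independent of $x$, with*

$$K\le C\,k\,\Big(\frac m{m-n}\Big)^2\log^C\frac{mk}\delta,$$

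*such that, with probability at least $1-\delta$ over $x\sim P$,*

$$F(z_K)-F(z^*)\le\min_{I}\left\{\frac{\|z^*_I\|_1^2}{k^2\kappa}+\frac{\|B\|\,\|z^*_{I^c}\|_2^2}{k^2}\right\}+\delta. \tag{4}$$

**Remark.** No term of (4) depends on the iterates, on $z_0$ or on a commutation error. The choice $I=\emptyset$ recovers the FISTA bound for every $k$. If $z^*$ has $s$ nonzero entries and $k\le m^{1/3}$, taking for $I$ its support gives $s\|z^*\|_2^2/k^3$. This is smaller by a factor $k\|B\|/s$.

The proof is in Section 3.3. Intermediate sets $I$ cover codes that are only approximately sparse.

**Corollary 2.** *If $k\le m^{1/3}$, then on the same event and for all $1\le p\le2$,*

$$F(z_K)-F(z^*)\le\frac{3\,\|B\|^{2-2/p}\,\|z^*\|_p^2}{k^{1+2/p}}+\delta.$$

*Proof.* Let $I$ index the $j=\lceil k\|B\|\rceil$ largest entries, or all entries if $j>m$. Then $\|z_I^*\|_1^2\le j^{2-2/p}\|z^*\|_p^2$ and $\|z_{I^c}^*\|_2^2\le j^{1-2/p}\|z^*\|_p^2$. Since $\|B\|\ge1$, we have $k\|B\|\le j\le2k\|B\|$. Substitute in (4). ∎

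The rotations are necessary for this gain. A free choice of $z_0$ and of the diagonal factors does not suffice.

**Proposition 3.** *For $K\ge4$ and $n\ge13$, there are a dictionary with $2n-2$ unit atoms and $\|B\|=2$, a value of $\lambda$, and two inputs with $\|x\|_2\le1$ and $\|z^*\|_1\le2$, with the following property. For any $z_0$ and admissible pairs $(\mathbf I,S_i)$ common to both inputs, one of the inputs has $F(z_K)-F(z^*)\ge1/(64K)$.*

*Proof.* Let $\lambda=1/(2K)$. Take $D$ block diagonal with blocks $D_0$ and $[\mathbf I\ \mathbf I]$, where $D_0\in\mathbb R^{2\times2}$ has unit columns with inner product $-(1-\lambda)$. Both $F$ and the iteration separate, so we consider only the first block.

Put $B_0=D_0^\top D_0$ and $\mathbf 1=(1,1)^\top$. Since $B_0\mathbf 1=\lambda\mathbf 1$, the inputs $D_0\mathbf 1$ and $2D_0\mathbf 1$ have solutions $0$ and $\mathbf 1$. Their squared norms are at most $8\lambda\le1$.

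Admissibility forces the diagonal entries of $S_i$ to exceed $1$. Hence $\mathbf I-S_i^{-1}B_0$ has nonnegative entries and row sums at most $1$. The $\ell_\infty$ distance between the two trajectories thus grows by at most $\lambda$ per layer, and ends at most $1/2$. One output is therefore at distance at least $1/4$ from its solution. The block is $\lambda$-strongly convex, so its error is at least $\lambda/32$. ∎

### 2.3 Interpretation

**The role of the rotations.** The bound (3) favors matrices $A_i$ that nearly preserve the $\ell_1$ norm. Our construction uses large rotations, and its intermediate iterates are far from $z^*$. The condition $R\succ0$ limits the step along a unit vector $a$ to $1/\|Da\|_2^2$. It therefore allows very long steps along directions close to $\ker D$, and the construction relies on these.

**Scope.** The bound (3) concerns every admissible sequence. By Proposition 3, a better order can only hold for chosen sequences. Theorem 1 also chooses the starting point, and it excludes inputs in a union of thin slabs. The vector $z_0$ and the ranges of the $S_i$ are very large, and (2) is evaluated exactly. We make no claim that training finds these parameters.

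## 3 Construction of the factorizations

### 3.1 Computing in the kernel of $D$

**Definition 4 (Vector program).** A vector program with precision $b$ and memory $w$ stores $w$ multiples of $2^{-b}$ lying in $[-2^b,2^b]$. It starts from constants and a *rounding* of $x$, that is, a vector within $2^{-b}$ of $x$ in each coordinate. It then executes a fixed sequence of rounds, each of one of two kinds:

- multiply the memory by a fixed matrix whose entries are such numbers;
- recompute each entry from at most three entries, by an arithmetic operation, a square root, an exponential, a logarithm, a comparison or a conditional selection.

Results are rounded with error $O(2^{-b})$. The output $\hat z$ consists of $m$ designated entries.

**Lemma 5.** *Let $m\ge n+11$. Consider a vector program with $T\ge1$ rounds, memory $w\ge m$ and precision $b\ge\log_2w$. For any $\lambda>0$, any distribution $P$ on the unit ball and any $\delta>0$, there are $z_0\in\ker D$ and*

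$$K\le C\,T\,\Big(\frac w{m-n}\Big)^2b^C$$

*admissible pairs such that, with probability at least $1-\delta$, the iterate $z_K$ is within $2^{-b}$ of the output of the program on a rounding of $x$.*

The proof is in Appendix A. Directions tilted slightly out of $\ker D$ move data into and out of the kernel. Inside the kernel, a layer is a pure thresholding in an arbitrary basis.

### 3.2 A factorization that exists for every dictionary

The Gram matrix need not be close to a low-rank matrix in operator norm. It always is when the error is measured against the $\ell_1$ norm. Udell and Townsend (2019) make a related entrywise observation.

**Lemma 6.** *For $\kappa\ge1$, there is $U\in\mathbb R^{s\times m}$ with $s\le C\kappa\log m$ such that*

$$\big|\,\|Uz\|_2-\|Dz\|_2\big|\le\|z\|_1/\sqrt\kappa\qquad\text{for all }z.$$

*Proof.* We use the matrix deviation inequality (Liaw et al., 2017). For a bounded set $\mathcal T\subset\mathbb R^n$, a standard Gaussian matrix $X\in\mathbb R^{s\times n}$ and a standard Gaussian vector $g$, it states that

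$$\mathbb E\sup_{y\in\mathcal T}\big|\,\|Xy\|_2-\sqrt s\,\|y\|_2\big|\le C\,\mathbb E\sup_{y\in\mathcal T}|\langle g,y\rangle|.$$

For $\mathcal T=\{Dz:\|z\|_1\le1\}$, the last expectation is $\mathbb E\|D^\top g\|_\infty\le\sqrt{2\log 2m}$. So some realization of $U=XD/\sqrt s$ works. ∎

### 3.3 Solving the Lasso with a short program

From now on, "polynomial" and "polylogarithmic" refer to $mk/\delta$, with absolute exponents.

**Lemma 7.** *Let $\lambda<1$. There is a vector program with memory $O(m\log^3m)$ and $k$ times a polylogarithmic number of rounds with the following property. At any sufficiently large polylogarithmic precision, for every $\|x\|_2\le1$ and every rounding of $x$, the output $\hat z$ has polynomial norm and satisfies (4) in place of $z_K$.*

The proof is in Appendix B. The program minimizes a smoothed dual of (1), and uses Lemma 6 to precondition its linear systems.

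*Proof of Theorem 1.* If $\lambda\ge1$, then $0$ solves (1) and we take $z_0=0$, $K=0$. Otherwise, take the program of Lemma 7 with $\delta/2$ in place of $\delta$, and apply Lemma 5. This gives the stated number of layers. Near $\hat z$, the function $F$ has a polynomial Lipschitz constant. A polylogarithmic $b$ therefore ensures $F(z_K)\le F(\hat z)+\delta/2$. ∎

## 4 Consequences for Network Architectures

**LISTA, LFISTA and FacNet.** Up to a final rotation, FacNet is a special case of LISTA. Moreau and Bruna gave numerical evidence that it achieves the same acceleration. Lemma 5 proves a form of this converse.

Consider a network with $T$ layers

$$z_{j+1}=h_{\theta_j}\big(W_g^{(j)}z_j+W_m^{(j)}z_{j-1}+W_e^{(j)}x\big),$$

which covers both LISTA and LFISTA. Call it *$\Lambda$-stable*, with $\Lambda\ge2$, if its parameters are bounded by $\Lambda$ and the following holds on the unit ball. When errors of norm at most $\varepsilon\le1/\Lambda$ are added to the input and to each state, all states stay bounded by $\Lambda$ and the output moves by at most $\Lambda\varepsilon$.

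**Corollary 8.** *Let $m\ge n+11$. For any distribution on the unit ball, a $\Lambda$-stable network with $T$ layers is reproduced within $\delta$, with probability at least $1-\delta$, by the scheme (2) with a fixed starting point and at most $CT\big(\frac m{m-n}\big)^2\log^C(m\Lambda/\delta)$ admissible pairs.*

*Proof.* Each layer takes $O(1)$ rounds with memory $O(m)$. Its rounding error is at most $(m\Lambda)^{O(1)}2^{-b}$. Choose $b=O(\log(m\Lambda/\delta))$ and apply Lemma 5. ∎

**Adversarial dictionaries.** Moreau and Bruna observed that trained networks gain little on Fourier dictionaries, and attributed this to their dense eigenvectors. Theorem 1 places no condition on the eigenvectors. It does not contradict those experiments, but it shows that dense eigenvectors do not rule out acceleration by admissible factorizations.

## 5 Conclusions

Unitary factorizations with positive residuals can change the order of convergence of proximal splitting. For dictionaries that are overcomplete by a constant factor, and up to logarithmic factors, they attain $\|z^*\|_1^2/k^3$ in the range $k\le m^{1/3}$ and match the FISTA bound for all $k$. They are also as expressive as stable LISTA networks.

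We do not know whether the same rates are possible from $z_0=0$, or with parameters of moderate size. We also do not know whether the exponent 3 is optimal when the weights may depend on the dictionary.

## Appendix A. Proof of Lemma 5

### A.1 Partial layers

A *partial layer* is given by an orthonormal family $(a_i)$, not necessarily a basis, and steps $t_i>0$ with

$$\sum_it_i\|Da_i\|_2^2<1. \tag{5}$$

It replaces each $\langle a_i,z\rangle$ by

$$h_{\lambda t_i}\big(\langle a_i,z\rangle+t_i\langle Da_i,x-Dz\rangle\big), \tag{6}$$

and leaves the orthogonal complement unchanged.

Complete the family to an orthonormal basis, and give the new vectors a small step $\varepsilon$. Let $A$ have rows $a_i$, and let $S=\mathrm{diag}(1/t_i)$. The positive semidefinite matrix $S^{-1/2}ABA^\top S^{-1/2}$ has trace less than $1$, so $(A,S)$ is admissible. As $\varepsilon\to0$, the layer (2) tends to the partial layer, uniformly on bounded sets. Since $z_0$ is fixed and the inputs form a compact set, it suffices to construct partial layers.

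Let $q=\lfloor(m-n)/11\rfloor$. Choose eleven orthogonal $q$-dimensional subspaces of $\ker D$. We call them *registers* and identify each with $\mathbb R^q$. Let $W$ be the sum of the first ten, and $e_0$ a unit vector in the eleventh. Let $Z$ be the orthogonal complement of all eleven. It contains the range of $D^\top$.

Until Section A.5, the state has the form

$$z=y+\Gamma u+\Omega e_0,\qquad y\in Z,\quad u\in W,$$

where $\Gamma$ is a large fixed scale. Note that $Dz=Dy$. We start from $y=u=0$ and a large $\Omega$.

A continuous map $(y,u,x)\mapsto(y',u')$ is *realizable at cost $j$* if the following holds for every bounded set of pairs $(y,u)$, every tolerance, and all sufficiently large $\Gamma$. There are $j$ partial layers and a number $\Omega_0$ such that, whenever $\Omega\ge\Omega_0$ and $\|x\|_2\le1$, the layers compute the map within the tolerance and decrease $\Omega$ by at most $\Omega_0$. By uniform continuity on bounded sets, realizable maps can be composed, and their costs add.

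### A.2 Four elementary operations

Below, $(e_i)$ and $(v_i)$ are orthonormal families of equal size in $W$ and $Z$, and $\gamma>0$ is arbitrary.

**(a) Thresholding, at cost 1.** If all $a_i$ lie in $\ker D$, then (5) holds and (6) is soft thresholding with arbitrary thresholds. On a bounded set, large thresholds remove the components along the $a_i$. So we also obtain every orthogonal projection within $W$. These operations are exact.

**(b) Translation, at cost 1.** Fix $\Gamma$ and a nonzero $c\in Z\oplus W$. Take

$$a=\cos\theta\,e_0-\sin\theta\,\frac c{\|c\|_2},\qquad t=\frac{\|c\|_2}{\lambda\sin\theta}.$$

As $\theta\to0$ we have $\|Da\|_2=O(\theta)$, so (5) holds. For large $\Omega$, the argument in (6) exceeds $\lambda t$, and $z$ moves by $-t(\lambda-\langle Da,x-Dy\rangle)a$. The component of this move in $Z\oplus W$ is

$$\big(1-\langle Da,x-Dy\rangle/\lambda\big)\,c,$$

which tends to $c$ uniformly on bounded sets. For fixed $\theta$, the change in $\Omega$ is bounded.

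**(c) Reading, at cost 3.** We realize $u\leftarrow u+\gamma\sum_i\langle Dv_i,x-Dy\rangle e_i$. Fix $\Gamma$ and take

$$a_i=\cos\theta\,e_i+\sin\theta\,v_i,\qquad t_i=t=\frac{\gamma\Gamma}{\sin\theta\cos\theta}.$$

The sum in (5) is $O(\theta)$. First translate by a large multiple of $\sum_ie_i$. This leaves $Dz$ unchanged and makes every argument in (6) exceed $\lambda t$. The layer then moves $z$ by

$$\gamma\Gamma\sum_i\langle Dv_i,x-Dy\rangle(e_i+\tan\theta\,v_i)-\lambda t\sum_ia_i.$$

A second translation cancels the first one and the constant term. Choose $\theta$ small, and then make both translations sufficiently accurate.

**(d) Writing, at cost 1.** We realize

$$y\leftarrow y+\gamma\sum_i\langle e_i,u\rangle v_i,\qquad u\leftarrow u-\sum_i\langle e_i,u\rangle e_i.$$

Take $a_i=\cos\theta\,e_i-\sin\theta\,v_i$, with $\sin\theta=\gamma/\Gamma$ and $t_i=\Gamma^{3/2}$. The sum in (5) is $O(\Gamma^{-1/2})$. The arguments in (6) are $O(\Gamma)$, which is below the threshold $\lambda\Gamma^{3/2}$. So the layer subtracts $\sum_i\langle a_i,z\rangle a_i$, where

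$$\langle a_i,z\rangle=\Gamma\cos\theta\,\langle e_i,u\rangle-\sin\theta\,\langle v_i,y\rangle.$$

In the variables $(y,u)$, this tends to the required map as $\Gamma\to\infty$.

### A.3 Instructions on five registers

Write $W=E\oplus E'$, with five registers in each summand. We keep a vector $\xi\in E$ in the form $u=(\alpha\xi,0)$, where $\alpha>0$ is a known factor that does not depend on $\Gamma$. Each instruction below has cost $O(1)$.

*Affine maps of $\xi$.* If $\|M\|\le1/2$, the singular value decomposition gives a matrix $Q$ with $M=Q(\mathbf I+Q^\top Q)^{-1}$, because $s/(1+s^2)$ takes every value in $[0,1/2]$. Projecting $(\xi,0)$ on the graph of $Q$ and then on $E'$ gives $(0,M\xi)$. Projecting on the diagonal and then on $E$ gives $(M\xi/2,0)$. Four projections thus apply any linear map of norm at most $1/4$. A larger map is applied after rescaling, which only changes $\alpha$. Constant terms come from (b).

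*The positive part of one register.* For $|s|\le H$ we have $s_+=h_H(s+H)$. This operation commutes with the factor $\alpha$.

*Loading up to $q$ coordinates of $x$, while $y=0$.* Since $D$ has rank $n$, each coordinate of $x$ equals $\langle Dv,x\rangle$ for some $v$ in the range of $D^\top$. Apply (c) to an orthonormal basis of the span of these vectors, and then a linear map.

*Adding a register to up to $q$ coordinates of $y$.* This is (d) with $\gamma=1/\alpha$.

### A.4 Running the program

A *threshold gate* takes bits as inputs and tests whether an integer affine combination of them is nonnegative. We first turn the program into a layered circuit of such gates, with depth $Tb^{O(1)}$ and width $wb^{O(1)}$.

Each entrywise operation has a Boolean circuit of size $b^{O(1)}$. In a matrix round, each exact result is, after scaling and shifting, a nonnegative integer of $O(b)$ digits that is an integer affine combination of the stored bits. Its digits are found from the top down. Each needs one gate, applied to the stored bits and the digits already found.

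Fix an orthonormal basis of $\mathbb R^m$ consisting of a basis of $Z$ and the coordinate vectors of the eleven registers. With one more matrix product, the circuit outputs the coordinates in this basis of a vector $\tilde z$ with $\|\tilde z-\hat z\|_2\le2^{-b-1}$. We write each coordinate as

$$\sum_{l=1}^{b'}\sigma_l\epsilon_l,\qquad\epsilon_l=2^l\epsilon_0,\quad\sigma_l=\pm1,\quad b'=O(b). \tag{7}$$

These numbers form a regular grid, and the bits $(1+\sigma_l)/2$ are the binary digits of the grid index.

Let $\chi(s)=\big(1-(-ns/\delta)_+\big)_+$, where we may assume $\delta<1$. It equals $1$ for $s\ge0$ and $0$ for $s\le-\delta/n$. It takes $O(1)$ instructions in one register. The binary digits of $\lfloor s\rfloor$, for $s\ge0$, are extracted from the top down by

$$\beta_j=\chi(s-2^j),\qquad s\leftarrow s-2^j\beta_j. \tag{8}$$

This is correct whenever the fractional part of $s$ is at most $1-\delta/n$.

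Split each layer of the circuit into $L=O(wb^{O(1)}/q)$ blocks $\beta_j\in\{0,1\}^q$, and store it in one register as $\sum_j2^j\beta_j$. The five registers hold the current layer, the next layer, a working copy, an accumulator and the argument of $\chi$. One pass of (8) over the copy accumulates any $\mathbb R^q$-valued affine function of the bits, in $O(L)$ instructions. Applying $\chi$ then gives one block of the next layer. A layer of the circuit thus costs $O(L^2)$ instructions.

For the input, load the numbers $2^b(x_i+1)+\omega$ block by block, and extract their digits by (8). This yields a rounding of $x$, unless some fractional part exceeds $1-\delta/n$. For $\omega$ uniform in $[0,1)$, that event has probability at most $\delta$. So some fixed $\omega$ gives it $P$-probability at most $\delta$.

For the output, the coordinates of $\tilde z$ in $Z$ are affine in the output bits. We compute them block by block and add them to $y$. Input and output together cost $O(L^2)$ instructions.

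### A.5 Filling the registers with the output

It remains to place the other coordinates of $\tilde z$ in the eleven registers, with no free space left.

**Lemma 9.** *Let $H,\epsilon>0$ and $\Lambda=11H+8\epsilon$. Three thresholdings along fixed directions of the plane map $(s+\sigma\Lambda,\,t)$ to $(s,\,t+\sigma\epsilon)$, whenever $|s|\le H$, $|t|\le\epsilon$ and $\sigma=\pm1$.*

*Proof.* If $\sigma\langle a,X\rangle\ge0$, thresholding along $a/\|a\|_2$ at level $\|a\|_2$ sends $X+\sigma a$ to $X$. Let

$$a_1=H(0,1),\qquad a_2=(3H+2\epsilon)(1,1),\qquad a_3=(4H+3\epsilon)(2,-1).$$

Put $X_0=(s,t+\sigma\epsilon)$ and $X_j=X_{j-1}+\sigma a_j$, so that $X_3=(s+\sigma\Lambda,t)$. We have

$$\sigma\langle(0,1),X_0\rangle\in[0,2\epsilon],\qquad\sigma\langle(1,1),X_1\rangle\ge-H+H=0,$$

$$\sigma\langle(2,-1),X_2\rangle\ge-2H-2\epsilon-H+(3H+2\epsilon)=0.$$

So thresholding along $a_3$, $a_2$ and $a_1$, in this order, sends $X_3$ to $X_0$. ∎

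Fix a position in $\{1,\dots,q\}$. Let $\zeta_j$ be the coordinate of $\tilde z$ at this position of register $j$, and let $\sigma_{j,l}$ be its digits in (7). Order the pairs $(j,l)$ with $j\ge2$ lexicographically, and define the *code*

$$\zeta_1+\sum_{j\ge2,\;l}\Lambda_{j,l}\,\sigma_{j,l},\qquad\Lambda_{j,l}=11H_{j,l}+8\epsilon_l.$$

Here $H_{j,l}$ is a fixed bound on $|\zeta_1|$ plus the sum of all later $\Lambda$'s. The constants are thus defined in reverse order.

Suppose register 1 holds the code and the other registers are zero. Apply Lemma 9 to registers $1$ and $j$, for each pair $(j,l)$ in turn. Its hypotheses hold because $\sum_{l'<l}\epsilon_{l'}\le\epsilon_l$. After $30b'$ layers of type (a), each register $j$ holds $\zeta_j$. All $q$ positions are treated at once, since their planes are orthogonal. These layers are nonexpansive and leave $y$ unchanged.

The code is affine in the output bits, so the instructions of Section A.4 can leave it in register 1. Realize all the instructions with total tolerance $\varepsilon$, choosing $\Gamma$ and then the initial $\Omega$ large enough. Next, project out $e_0$ and $E'$. Then use four exact projections to keep only register 1 and divide it by $\alpha\Gamma$, which we may assume is at least $4$. The registers now contain the code, within $\varepsilon/\alpha$.

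Decoding gives a vector within $\varepsilon+\varepsilon/\alpha$ of $\tilde z$. As $\alpha$ does not depend on $\varepsilon$, this error can be made smaller than $2^{-b-2}$, and so can the error of Section A.1. The number of layers is $O(Tb^{O(1)}L^2+b)$, and $q\ge(m-n)/22$. This proves Lemma 5. ∎

## Appendix B. Proof of Lemma 7

### B.1 A smoothed dual problem

Let $\ell=\log(2m+1)$ and $\mu=\|B\|/k^2$. Let $\xi_0,\dots,\xi_{2m}$ list the vectors $0$ and $\pm e_i$, where $e_i$ now denotes the canonical basis of $\mathbb R^m$. For $r\in\mathbb R^n$, put $\psi_r(z)=\langle Dz,r\rangle-\lambda\|z\|_1$. For $\rho,\eta>0$ with $\rho/\eta\le k^2\kappa$, define

$$\Phi(r)=\frac12\|r-x\|_2^2+\rho\eta\log\sum_je^{\psi_r(\xi_j)/\eta}+\frac1{2\mu}\|h_\lambda(D^\top r)\|_2^2.$$

Let $p$ be the probability vector with $p_j\propto e^{\psi_r(\xi_j)/\eta}$, and let $\bar\xi=\sum_jp_j\xi_j$. Then

$$\nabla\Phi(r)=r-x+Dz(r),\qquad z(r)=\rho\bar\xi+h_\lambda(D^\top r)/\mu.$$

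The Hessian of the second term of $\Phi$ is $H(r)=DJJ^\top D^\top$, where $J$ has columns $\sqrt{\rho p_j/\eta}\,(\xi_j-\bar\xi)$. It is $\rho/\eta$ times a covariance of vectors of norm at most $1$, so $0\preceq H(r)\preceq k^3\mathbf I$. The third term is convex with a $k^2$-Lipschitz gradient. Hence $\Phi$ is $1$-strongly convex and $\nabla\Phi$ is $3k^3$-Lipschitz. Also, $\Phi\ge0$. We write $r^*$ for the minimizer and call $\Phi(r)-\Phi(r^*)$ the *gap* of $r$.

**Lemma 10.** *If $\|z^*_I\|_1\le\rho$, then for every $r$,*

$$F(z(r))-F(z^*)\le\tfrac12\|\nabla\Phi(r)\|_2^2+\rho\eta\ell+\tfrac\mu2\|z^*_{I^c}\|_2^2.$$

*Proof.* The function $\psi_r$ is concave and positively homogeneous, hence superadditive. Since the entropy of $p$ is at most $\ell$ and $\psi_r(0)=0$,

$$\psi_r(\rho\bar\xi)\ge\rho\sum_jp_j\psi_r(\xi_j)\ge\rho\max_j\psi_r(\xi_j)-\rho\eta\ell\ge\psi_r(z^*_I)-\rho\eta\ell.$$

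The vector $h_\lambda(D^\top r)/\mu$ maximizes $\psi_r-\frac\mu2\|\cdot\|_2^2$. The value of $\psi_r$ at this vector is therefore at least $\psi_r(z^*_{I^c})-\frac\mu2\|z^*_{I^c}\|_2^2$. As $\psi_r$ is additive on disjoint supports,

$$\psi_r(z(r))\ge\psi_r(z^*)-\rho\eta\ell-\tfrac\mu2\|z^*_{I^c}\|_2^2.$$

Finally, $F(z)$ equals $\frac12\|r-x+Dz\|_2^2-\psi_r(z)$ up to a term independent of $z$. Compare its values at $z(r)$ and $z^*$. ∎

### B.2 Minimizing over a small ball

The *ball step* at $\bar r$ is the minimizer $u$ of

$$f(u)=\Phi(\bar r+u)+\tfrac{k^2}2\|u\|_2^2\qquad\text{over }\|u\|_2\le\eta.$$

Its optimality conditions are

$$\nabla\Phi(\bar r+u)=-\nu u,\qquad\nu\ge k^2,\qquad\nu=k^2\ \text{ or }\ \|u\|_2=\eta. \tag{9}$$

**Lemma 11.** *Suppose that $\rho^{\pm1}$, $\eta^{\pm1}$ and $\|\bar r\|_2$ are polynomially bounded. A vector program computes the ball step to any prescribed inverse-polynomial accuracy, with memory $O(m\log^3m)$ and with polylogarithmic precision and number of rounds.*

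*Proof.* **Reduction to linear systems.** Let $H=H(\bar r)$ and $M=k^2\mathbf I+H$. On the ball, each $p_j$ changes by a factor of at most $e^2<8$. A variance can be written as $\min_c\sum_jp_j(y_j-c)^2$, so $H/8\preceq H(\bar r+u)\preceq8H$. Thus, in the norm defined by $M$, the function $f$ is $\frac18$-strongly convex and $8$-smooth on the ball.

Projected gradient descent in this norm, with step $1/8$, contracts by the factor $63/64$. One step is

$$u\leftarrow u(\nu)=(\nu\mathbf I+H)^{-1}c,\qquad c=Mu-\tfrac18\nabla f(u),$$

where $\nu$ is the least number $\ge k^2$ with $\|u(\nu)\|_2\le\eta$. We find $\nu$ by bisection on $[k^2,\,k^2+\|c\|_2/\eta]$. It remains to solve polylogarithmically many systems with matrix $\nu\mathbf I+H$.

**Preconditioning.** Take $U$ from Lemma 6, and set

$$G=\nu\mathbf I+J^\top BJ,\qquad\tilde G=\nu\mathbf I+J^\top U^\top UJ,\qquad X=\nu\mathbf I+UJJ^\top U^\top.$$

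The Woodbury identity gives

$$(\nu\mathbf I+H)^{-1}=\frac{\mathbf I-DJG^{-1}J^\top D^\top}\nu,\qquad\tilde G^{-1}=\frac{\mathbf I-J^\top U^\top X^{-1}UJ}\nu.$$

By Cauchy–Schwarz,

$$\|Jy\|_1\le2\sqrt{\rho/\eta}\,\sum_j\sqrt{p_j}\,|y_j|\le2k\sqrt\kappa\,\|y\|_2.$$

So $\|UJy\|_2$ and $\|DJy\|_2$ differ by at most $2\sqrt\nu\,\|y\|_2$, which implies $G/9\preceq\tilde G\preceq9G$. This holds for every $p$, with the same $U$. The iteration $y\leftarrow y+\frac19\tilde G^{-1}(c'-Gy)$ therefore solves $Gy=c'$, with contraction factor $80/81$ in the norm defined by $\tilde G$.

**Cost.** The matrix $J$ has at most $2m$ nonzero entries, in fixed positions, apart from a rank-one term. Products with $J$ and $J^\top$ thus take $O(1)$ rounds. The $s\times s$ matrix

$$UJJ^\top U^\top=\frac\rho\eta\Big(\sum_jp_j(U\xi_j)(U\xi_j)^\top-(U\bar\xi)(U\bar\xi)^\top\Big)$$

also takes $O(1)$ rounds, because the sum is a fixed linear function of $p$.

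The columns of $U$ have norm at most $2$, so the spectrum of $X$ lies in $[\nu,\beta]$ with $\beta=\nu+4k^3$. We truncate the product

$$X^{-1}=\beta^{-1}\prod_{j\ge0}\Big(\mathbf I+(\mathbf I-X/\beta)^{2^j}\Big)$$

after logarithmically many factors. One matrix product takes $O(1)$ rounds and memory $O(s^3)$. Since $\kappa\le m^{1/3}$, this is $O(m\log^3m)$.

**Rounding.** To evaluate $\Phi$, $p$ and $\sqrt p$, first subtract the largest exponent, found in $O(\log m)$ rounds. Exponentials are then taken of nonpositive numbers, and the normalizing sum lies in $[1,2m+1]$.

These evaluations and the linear solves consist of polylogarithmically many operations. Each has polynomially bounded values and a polynomial Lipschitz constant. A polylogarithmic $b$ therefore gives any prescribed inverse-polynomial accuracy. This includes the effect of rounding $x$, $\lambda$ and the fixed matrices.

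For the bisection, note that $\|u'(\nu)\|_2\le\|u(\nu)\|_2/\nu$, while $\|u(\nu)\|_2$ decreases at a rate of at least $\|u(\nu)\|_2/(\nu+k^3)$. Hence

$$\|u(\nu)-u(\nu')\|_2\le(1+k)\,\big|\,\|u(\nu)\|_2-\|u(\nu')\|_2\big|.$$

If a computed norm is too close to $\eta$ for a reliable comparison, the current $u(\nu)$ is already accurate and we keep it. Otherwise the comparison is correct. Finally, the outer iteration is a contraction, also on a slightly larger ball, so it amplifies errors only by a constant in the $M$-norm. ∎

### B.3 Halving the gap

The next lemma is a form of the ball acceleration of Carmon et al. (2020). We prove it with the classical perceptron argument, which makes its tolerance to errors easy to check.

**Lemma 12.** *Suppose that the gap of $r$ is at most $\Delta$, where $\Delta\le4\rho\eta\ell$. Then $O(k\ell)$ ball steps produce a point with gap at most $\Delta/2$. If $\rho^{\pm1}$, $\eta^{\pm1}$ and $\Delta^{-1}$ are polynomially bounded, inverse-polynomial accuracy in each step suffices.*

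*Proof.* Let $\gamma=\min\big(k\eta,\sqrt{\Delta/(2k)}\big)$. Start with $v=r$, so that $\|v-r^*\|_2^2\le2\Delta$. Repeat the following $\lceil25k\ell\rceil$ times.

1. Put $\bar r=(1-1/k)r+v/k$. Let $u$ be the ball step at $\bar r$, and set $y=\bar r+u$ and $g=\nabla\Phi(y)$.
2. If $\Phi(y)\le\Phi(r)-\Delta/(4k)$, accept the step and set $r\leftarrow y$.
3. Otherwise, reject it and set $v\leftarrow v-\gamma g/\max(\|g\|_2,\sqrt\Delta/12)$.

We allow a total error of $\Delta/(8k)$ in the values of $\Phi$ in step 2. An accepted step then decreases $\Phi(r)$ by at least $\Delta/(8k)$. So $\Phi(r)$ never increases, and at most $8k$ steps are accepted.

Consider a rejected step while the gap exceeds $\Delta/2$. Convexity at $y$ gives

$$\Phi(y)-\Big(1-\frac1k\Big)\Phi(r)-\frac1k\Phi(r^*)\le\langle g,u\rangle+\frac1k\langle g,v-r^*\rangle.$$

Rejection implies $k(\Phi(y)-\Phi(r))\ge-3\Delta/8$. Together with (9), this yields

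$$\langle g,v-r^*\rangle\ge k\nu\|u\|_2^2+\Delta/8.$$

By induction $\|v-r^*\|_2^2\le2\Delta$, so $\|g\|_2\ge\sqrt\Delta/12$. Dividing by $\|g\|_2=\nu\|u\|_2$ gives

$$\Big\langle\frac g{\|g\|_2},\,v-r^*\Big\rangle\ge k\|u\|_2+\frac\Delta{8\nu\|u\|_2}\ge\gamma.$$

The last inequality is immediate if $\|u\|_2=\eta$. If $\nu=k^2$, it follows from the arithmetic-geometric mean inequality.

Step 3 therefore decreases $\|v-r^*\|_2^2$ by at least $\gamma^2$, or by $\gamma^2/2$ after a sufficiently small inverse-polynomial error. Since $\rho/\eta\le k^3$, the number of such steps is at most

$$\frac{4\Delta}{\gamma^2}=\max\Big(\frac{4\Delta}{k^2\eta^2},\,8k\Big)\le16k\ell.$$

So the gap is at most $\Delta/2$ when the loop ends. All points remain polynomially bounded, because $r$ stays in a sublevel set and $v$ moves by $O(\gamma)$ per step. ∎

### B.4 The complete program

Let $\rho$ run over the powers of two in $[\delta,2k^2]$. For each $\rho$, let $\eta_*=\rho/(k^2\kappa)$. Start from the smallest $\eta=2^j\eta_*$ with $j\ge0$ and $\rho\eta\ge1$. The point $r=0$ has gap at most $\Phi(0)\le\frac12+\rho\eta\ell\le4\rho\eta\ell$.

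Two applications of Lemma 12 reduce the gap to $\rho\eta\ell$, and we then halve $\eta$. The identity

$$\eta\log\sum_je^{c_j/\eta}=\max_p\big\{\langle p,c\rangle+\eta\,\mathrm{entropy}(p)\big\}$$

shows that halving $\eta$ lowers $\Phi$ pointwise by an amount in $[0,\rho\eta\ell/2]$. In terms of the new $\eta$, the gap is thus at most $3\rho\eta\ell$, and we can repeat.

Once $\eta=\eta_*$, we keep halving the gap until it is at most $\delta/(12k^3)$. Then $\frac12\|\nabla\Phi(r)\|_2^2\le\delta/4$, and we record the candidate $z(r)$. The output is the best of these candidates and $0$, computed and selected so that the loss in $F$ is at most $\delta/4$. All candidates have polynomial norm.

Each loop has a length fixed in advance, and each branch is a conditional selection. Lemma 12 is used polylogarithmically many times, so Lemma 11 gives the stated resources.

Now fix $I$. If $\|z^*_I\|_1>k^2$, the candidate $0$ satisfies the bound below, because $F(0)\le1/2$. Otherwise some value of $\rho$ satisfies $\|z^*_I\|_1\le\rho\le2\max(\|z^*_I\|_1,\delta)$, and Lemma 10 gives

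$$F(\hat z)-F(z^*)\le\frac{4\ell\,(\|z^*_I\|_1^2+\delta^2)}{k^2\kappa}+\frac{\|B\|\,\|z^*_{I^c}\|_2^2}{2k^2}+\frac\delta2.$$

Finally, run the program with $\lceil2\sqrt\ell\,\rceil k$ in place of $k$. This removes the factor $4\ell$ and does not decrease $\kappa$. Since $\delta^2\le\delta/2$, we obtain (4) for all $I$ at once. ∎
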